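# The Optimal Speed of Learning Wardrop Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Räcke and Vöcking identified the relative slope $d$ of the latency functions as the parameter that limits adaptive rerouting. Their lower bound applies to policies that have no memory and never increase the potential. We ask how many rounds are needed when both restrictions are lifted, so that the only obstacle is ignorance of the latency functions.

Up to logarithmic factors, a $(1+\epsilon)$-approximation of the optimal potential takes $d/\sqrt\epsilon$ rounds. The upper bound holds for all multi-commodity games. It is attained by a deterministic, coordinated policy that combines adaptive sampling with forecasts built from past observations. The lower bound holds for every randomized policy, already on symmetric games of size polynomial in $d/\epsilon$. Policies that never increase the potential need $\Omega(d/\epsilon)$ rounds, whatever they remember.

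**Keywords:** Wardrop equilibria, relative slope, adaptive sampling, query complexity

## 1. INTRODUCTION

A population that does not know the latency functions of its network can find a Wardrop equilibrium only by trying out flows. Fischer, Räcke and Vöcking [12] bounded the duration of such a process in terms of the *relative slope* $d$, a scale-free generalization of the degree of a polynomial. In symmetric games their policy approximates the potential within a factor $1+\epsilon$ in time polynomial in $d$, $1/\epsilon$ and the path length, up to logarithmic factors. They also proved that monotone Markovian policies need $\Omega(d/\sqrt\epsilon)$ rounds on two parallel links.

That lower bound measures the cost of caution. On two links, a policy that may remember and overshoot can halve the interval containing the equilibrium in every round, however steep the latencies are. In larger games, too, each unknown is a function of one variable, and every round evaluates all of them. This leads to our question. *Does the relative slope limit the learning of an equilibrium, or only its cautious learning? What is the best possible speed?*

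We show that the optimal number of rounds is $\tilde\Theta(d/\sqrt\epsilon)$. The expression from [12] thus holds for unrestricted policies, for a different reason: information can be hidden on resources that are discovered only one after another. It is also attainable, for any number of commodities and any path length.

### 1.1 The Model

#### 1.1.1 Games and potential

We use the games of [12]. There are $m$ resources $e\in E$ with continuous non-decreasing latency functions $\ell_e:[0,1]\to\mathbb R_{\ge0}$. Commodity $i$ has rate $r_i>0$, where $\sum_i r_i=1$, and a set $\mathcal P_i\subseteq 2^E$ of paths. Let $N=\sum_i|\mathcal P_i|$. A game with one commodity is *symmetric*.

A vector $f\ge0$ indexed by paths has loads $f_e=\sum_{P\ni e}f_P$. It is *feasible* if $\sum_{P\in\mathcal P_i}f_P=r_i$ for all $i$. For any load vector $w$ we write $\ell_P(w)=\sum_{e\in P}\ell_e(w_e)$. The average latency and the potential are
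$$\bar\ell(f)=\sum_e f_e\ell_e(f_e),\qquad \Phi(f)=\sum_e\int_0^{f_e}\ell_e(u)\,du .$$
The feasible minimizers of $\Phi$ are the Wardrop equilibria, in which every used path has minimum latency within its commodity [1]. Let $\Phi^*$ be the minimum, and let $\Phi_{\rm init}$ be the potential of the uniform flow $f_P=r_i/|\mathcal P_i|$. Logarithms are binary, and $y_+=\max\{y,0\}$.

#### 1.1.2 Relative slope

**Definition 1.** A latency function has *relative slope* $d\ge1$ if $\ell(x)/x^d$ is non-increasing on $(0,1]$.

For differentiable functions this is the condition $x\ell'(x)\le d\,\ell(x)$ of [12]. In general $\ell$ is absolutely continuous and that inequality holds almost everywhere. Writing $\int_0^x\ell=x\int_0^1\ell(ux)\,du$ gives the following.

**Fact 1.** *The function $x^{-d-1}\int_0^x\ell$ is non-increasing, and $\Phi(f)\le\bar\ell(f)\le(d+1)\Phi(f)$.*

Such a function is either identically zero or positive on $(0,1]$. The uniform flow reveals the zero functions, and a commodity with a path of latency zero can be put there for good. We therefore assume that latencies are positive on $(0,1]$, that paths are non-empty, and that every resource lies on a path.

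#### 1.1.3 Unrestricted policies

**Definition 2.** A *policy* knows the paths, the rates, $d$, and the accuracy $\epsilon\in(0,1]$. In each round it plays a feasible flow $f$ and observes $\ell_e(f_e)$ for all $e$. Its choice may depend on the whole history. It is *monotone* if the potential never increases on any instance of relative slope $d$.

### 1.2 Summary of results

Let $\Lambda=\log\big(2mNd/(\epsilon\min_i r_i)\big)$. We give a deterministic policy that reaches $\Phi\le(1+\epsilon)\Phi^*$ in every game within
$$O\!\left(\Big(\frac{d\Lambda}{\sqrt\epsilon}+d\Lambda^2\Big)\log\log\frac{4d\,\Phi_{\rm init}}{\Phi^*}\right)$$
rounds (Theorem 11). Derivatives do not appear in this bound, and the range of the latencies enters only under a double logarithm.

Conversely, every randomized policy needs $\Omega(d/\sqrt\epsilon)$ rounds on symmetric games in which $m$, $N$ and $\Phi_{\rm init}/\Phi^*$ are polynomial in $d/\epsilon$ (Theorem 12). Both exponents are therefore optimal. No monotone policy attains the optimal exponent of $\epsilon$ (Theorem 13).

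These results count rounds. Our policy uses the latencies of all resources and solves a linear program over the paths in each step, so it is not a local protocol like that of [12]. Our hard instances are set systems with long paths, as the model allows. We do not realize them as the set of all source–sink paths of a graph.

### 1.3 Related Work

The closest work is [12]. Its upper bound is $\tilde O(d^{12}/\epsilon^7)$ for parallel links and has a further polynomial factor in the path length for general symmetric games. Approximating the potential in asymmetric games is left open there.

No-regret dynamics converge at rates that depend on absolute bounds on the latencies or their derivatives [3]. Vu, Antonakopoulos and Mertikopoulos [16] obtain error $O(1/T^2)$ after $T$ rounds by accelerated exponential weights. Their constant depends polynomially on the Lipschitz constant of the latencies, which cannot be bounded in terms of $d$ and $\Phi^*$. For general convex functions that are only relatively smooth, Bregman first-order methods cannot be accelerated [10].

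Query models for congestion games have been studied for atomic players [11] and for tolls with equilibrium feedback [2, 6]. Cui, Fazel and Du [6] also maintain a piecewise model of each resource. Their bound is polynomial in the number of resources. Likewise, the bound of Dong et al. [9] for decomposable convex functions is near-linear in the total dimension.

Diakonikolas and Kornowski [8] recently showed that packing and covering programs need $\tilde\Theta(1/\epsilon)$ matrix–vector products for deterministic algorithms. This is analogous to our result at constant accuracy, with $d$ in the role of $1/\epsilon$. There the matrix is hidden and the objective is known. Here the incidence matrix is known and the objective is hidden.

We borrow several ideas: piecewise linear models [13], querying running averages [7], doubling of weights [5], and regret bounds that scale with the range of the comparator [4]. The lower bound combines the chain behind Nesterov's quadratic example [15] with the round-by-round revelation argument of parallel optimization [14].

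## 2. THE SCOUTING-FORECASTING POLICY

The policy works in phases. In a phase it maintains a flow $x^t$ that moves slowly towards a target, which minimizes a forecast of the potential. The target is capped by the initial flow of the phase and by a sampling distribution that amplifies promising paths. That distribution is also played, so that loads far above the current ones are observed in advance.

A phase has a length $T\ge2$ and starts from a feasible flow $x^0$ that has already been played. Let $\beta\in(0,1]$ satisfy $x^0_P\ge\beta r_i$ for all $i$ and $P\in\mathcal P_i$. Put
$$J=1+\lceil2\log T\rceil,\qquad H=2J .$$
In step $t$, the numbers $x_e^0,\dots,x_e^{t-1}$ are the *visited loads* of $e$, and $M_e^t$ is their maximum. Let
$$U_i^t=\frac2{r_i}\sum_{P\in\mathcal P_i}x^0_P\,\ell_P(M^t).$$
The *active scales* of commodity $i$ are the $J$ largest numbers $2^j$, $j\in\mathbb Z$, not exceeding $U_i^t$. Since $U_i^t$ is non-decreasing, each scale is active during consecutive steps. When a scale $u$ becomes active, it receives the distribution $\pi_{i,u}(P)=x^0_P/r_i$ on $\mathcal P_i$.

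**Definition 3 (Phase).** Each step $t=1,\dots,T$ takes two rounds and proceeds as follows.

1. *Scouting.* Play $z^t_P=\frac{r_i}J\sum_{u\text{ active}}\pi_{i,u}(P)$. The numbers $z_e^1,\dots,z_e^t$ are the *scouted loads* of $e$.

2. *Forecasting.* For real $y$, let $n_e(y)$ be the visited load closest to $y$ among those in the closed interval between $x_e^{t-1}$ and $y$. Let $q_e(y)$ be the maximum of $M_e^t$ and all scouted loads that are at most $y$. Define the convex piecewise linear functions
$$F_e(y)=\int_0^y\ell_e(n_e(u))\,du,\qquad G_e(y)=\int_0^y\big(\ell_e(q_e(u))-\ell_e(M_e^t)\big)\,du .$$
Let $(a^t,b^t)$ minimize $\sum_e\big(F_e(a_e+b_e)+G_e(b_e)\big)$ over path vectors with $0\le a\le2x^0$, $0\le b\le Hz^t$ and $a+b$ feasible. The *target* is $g^t=a^t+b^t$.

3. *Amplification.* By optimality, there are subgradients $p_e\in\partial F_e(g^t_e)$ and $p'_e\in\partial G_e(b^t_e)$ such that $(a^t,b^t)$ also minimizes the linear cost in which $a_P$ has price $\sum_{e\in P}p_e$ and $b_P$ has price $\sum_{e\in P}(p_e+p'_e)$. Let $\lambda_i^t$ be the highest price of a positive variable of commodity $i$, and put
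$$\mu^t_P=\Big(\lambda_i^t-\sum_{e\in P}(p_e+p'_e)\Big)_+ .$$
For every active $u$, double $\pi_{i,u}(P)$ for all $P$ with $\mu_P^t\ge u$, and normalize.

4. *Migration.* Play $x^t=x^{t-1}+(g^t-x^{t-1})/(T+t)$.

The program in part 2 is feasible, since $(x^0,0)$ is allowed, and it uses only observed latencies.

**Fact 2.** *For $s\le t$ we have $x^s\le2x^t$. The largest scouted load of a resource $e$ starts at $x_e^0$ and grows by at most a factor of $3$ per step.*

*Proof.* The vector $(T+t)x^t=Tx^0+g^1+\dots+g^t$ is non-decreasing. Moreover $z^1=x^0$ and $z^{t+1}\le2z^t+x^0$. □

The prices are true latencies at suitable loads.

**Lemma 3.** *In every step there are load vectors $w^t\le v^t$ with $p_e=\ell_e(w^t_e)$ and $p_e+p_e'=\ell_e(v_e^t)$ such that the following hold.*

*(a) $w_e^t$ lies in the convex hull of the visited loads and in the closed interval between $x_e^{t-1}$ and $g_e^t$. No visited load lies strictly between $w_e^t$ and $g_e^t$.*

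*(b) If $w_e^t<v_e^t$, then $v_e^t\le b_e^t$. If $g_e^t>M_e^t$, then no scouted load $y$ satisfies $v_e^t<y<b_e^t$.*

*(c) Under $x^0$, the paths $P\in\mathcal P_i$ with $\ell_P(w^t)\ge\lambda_i^t$ carry at least $r_i/2$. In particular $\mu_P^t\le\lambda_i^t\le U_i^t$.*

*(d) The cost $C_t=\sum_e\big(a_e^t\ell_e(w_e^t)+b_e^t\ell_e(v_e^t)\big)$ satisfies $C_t\le\sum_ir_i\lambda_i^t-H\sum_Pz_P^t\mu_P^t$.*

*Proof.* Drop the indices $e$ and $t$. By continuity, $p=\ell(w)$ for some $w$ between the one-sided limits $n(g-)$ and $n(g+)$. This gives (a). Likewise $p'=\ell(\hat q)-\ell(M)$ for some $\hat q\in[q(b-),q(b)]$. If $\hat q=M$, put $v=w$. Otherwise $M<\hat q\le b\le g$, so $w=M$, and we put $v=\hat q$. Whenever $g>M$ we have $v=\hat q\ge q(b-)$. This gives (b).

In the linear problem, variables with price below $\lambda_i$ are at their upper bounds, and those with price above $\lambda_i$ vanish. As the variables $a_P$ of commodity $i$ sum to at most $r_i$, this gives (c). It also shows that $C_t=\sum_i r_i\lambda_i-\sum_Pa_P(\lambda_i-\ell_P(w))_+-H\sum_Pz_P\mu_P$, which gives (d). □

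## 3. UPPER BOUNDS

### 3.1 Progress in One Phase

Fix an equilibrium $f^*$, and let $\lambda_i^*$ be its minimum latency in commodity $i$. The gap $D(f)=\Phi(f)-\Phi^*$ splits into non-negative terms as $D(f)=\rho(f)+\sum_e\Psi_e(f_e)$, where
$$\rho(f)=\sum_i\sum_{P\in\mathcal P_i}f_P\big(\ell_P(f^*)-\lambda_i^*\big),\qquad \Psi_e(x)=\int_{f_e^*}^x(x-c)\,\ell_e'(c)\,dc .$$
Integrals are oriented. Let $M_e=\max_{0\le t\le T}x^t_e$, and let $I_e$ be the smallest interval containing $f_e^*,x_e^0,\dots,x_e^T$. We charge the errors of the policy to
$$V=\sum_eV_e,\qquad V_e=\int_{I_e}c\,\ell_e'(c)\,dc .$$
The proof estimates the following quantity from both sides:
$$A=\sum_{t=1}^T\Big(C_t-\bar\ell(f^*)-\sum_e\kappa_e^t\Big),\qquad \kappa_e^t=\int_{f_e^*}^{v_e^t}c\,\ell_e'(c)\,dc .$$
Amplification keeps $A$ small, and forecasting makes $A$ control the change of the gap. The relative slope is needed only afterwards, to bound $V$.

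**Lemma 4.** *Let $P\in\mathcal P_i$ and $0\le\nu_t\le\mu_P^t$ for all $t$. Then*
$$\sum_t\nu_t\le\frac H{r_i}\sum_t\sum_{Q\in\mathcal P_i}z_Q^t\mu_Q^t+2\log(1/\beta)\max_t\nu_t+\frac{U_i^T}T .$$

*Proof.* In step $t$ the smallest active scale is at most $U_i^T/T^2$, and the largest exceeds $\nu_t/2$. Writing $[\cdot]$ for an indicator, we get
$$\nu_t\le U_i^T/T^2+\sum_{u\text{ active}}u\,[\nu_t\ge u].$$
Fix $u$. For each step in which $u$ is active, let $\phi_t$ be the probability of $\{Q:\mu_Q^t\ge u\}$ under the current distribution $\pi^t_{i,u}$. If $P$ is doubled $k$ times at this scale, then $\beta2^k\le\prod_t(1+\phi_t)$. Hence $k\le\log(1/\beta)+2\sum_t\phi_t$. Also $u\phi_t\le\sum_Q\pi^t_{i,u}(Q)\mu_Q^t$.

Multiply the bound on $k$ by $u$ and sum over the scales $u\le\max_t\nu_t$. These scales add up to at most $2\max_t\nu_t$, and $2\sum_{u\text{ active}}\pi^t_{i,u}(Q)=Hz^t_Q/r_i$. □

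**Lemma 5.** $A\le\log(1/\beta)\big(4D(x^0)+6V\big)+\frac2T\big(\bar\ell(x^0)+V\big)$.

*Proof.* For $P\in\mathcal P_i$ with $f_P^*>0$ put
$$\nu_P^t=\Big(\lambda_i^t-\lambda_i^*-\sum_{e\in P}\kappa_e^t/f_e^*\Big)_+ .$$
Whichever side of $f_e^*$ the load $v_e^t$ is on, $\kappa_e^t\ge f_e^*\big(\ell_e(v_e^t)-\ell_e(f_e^*)\big)$. Since $\ell_P(f^*)=\lambda_i^*$, this gives $\nu_P^t\le\mu_P^t$. Since $\kappa_e^t\ge0$ when $f_e^*=0$, we also have
$$\sum_Pf_P^*\nu_P^t\ge\sum_ir_i\lambda_i^t-\bar\ell(f^*)-\sum_e\kappa_e^t .$$
Sum Lemma 4 with weights $f_P^*$ and use Lemma 3(d). The terms containing $\mu$ cancel, leaving
$$A\le2\log(1/\beta)\sum_Pf_P^*\max_t\nu_P^t+\frac2T\sum_ex_e^0\ell_e(M_e).\tag{1}$$
The last sum is at most $\bar\ell(x^0)+V$, because $x_e^0\big(\ell_e(M_e)-\ell_e(x_e^0)\big)\le V_e$.

For the first sum, $v_e^t\ge w_e^t\in I_e$ implies $-\kappa_e^t\le V_e$. Hence
$$\sum_Pf_P^*\max_t\nu_P^t\le V+\sum_ir_i\max_t(\lambda_i^t-\lambda_i^*)_+ .$$
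By Lemma 3(c) and $w_e^t\le M_e$,
$$\sum_ir_i\max_t(\lambda_i^t-\lambda_i^*)_+\le2\rho(x^0)+2\sum_ex_e^0\big(\ell_e(M_e)-\ell_e(f_e^*)\big)_+ .$$
If $M_e>f_e^*$, integrate $x_e^0\le(x_e^0-c)_++c$ against $\ell_e'(c)$ over $[f_e^*,M_e]$. This bounds the summand for $e$ by $\Psi_e(x_e^0)+V_e$. So the first sum in (1) is at most $2D(x^0)+3V$. □

For the estimate from below we decompose each latency function into step functions. Fix a resource, drop its index, and write time as a subscript. Fix a threshold $c\in(0,1)$ different from the finitely many loads occurring above. Define
$$\begin{aligned}\tau_t^+&=[c<w_t](g_t-c)+[w_t<c<v_t](b_t-c),\\ \tau_t^-&=[c>w_t](c-g_t)+[w_t<c<v_t](b_t-c),\\ S_t^\pm&=(T+t)\big(\pm(x_t-c)\big)_+ .\end{aligned}$$
The term containing $b_t$ is non-negative by Lemma 3(b). Let $\mathrm{err}(c)=(H+5)c$ if $\min_tx_t<c<\max_tx_t$, and $\mathrm{err}(c)=0$ otherwise. The next lemma says that all wrong forecasts about this threshold together cost only $\mathrm{err}(c)$.

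**Lemma 6.** *For either sign $\sigma$:*

*(a) $\sum_t\tau_t^\sigma\ge S_T^\sigma-S_0^\sigma-\mathrm{err}(c)$.*

*(b) If $\sigma(c-x_0)>0$, then $\sum_t\tau_t^\sigma\ge\max_tS_t^\sigma-\mathrm{err}(c)$.*

*Proof.* Call step $t$ a *crossing* if $c$ lies between $x_{t-1}$ and $x_t$. Then $g_t$ is on the same side of $c$ as $x_t$, and $|x_t-c|\le|g_t-c|/2$. Put $\xi_t=\big((g_t-c)_+-\tau_t^+\big)_+$ for crossings and $\xi_t=0$ for other steps. We first show that
$$\sum_t\xi_t\le\mathrm{err}(c).\tag{2}$$

Call a crossing a *miss* if $c$ lies between $w_t$ and $g_t$. Only misses have $\xi_t>0$, and for them $\xi_t\le|g_t-c|$. By Lemma 3(a), at a miss no visited load lies strictly between $c$ and $g_t$. So two misses $s<t$ in the same direction satisfy
$$|g_t-c|\le|x_s-c|\le|g_s-c|/2 .$$

*Case 1: downward misses.* Here $|g_t-c|\le c$, so they contribute at most $2c$ in total.

*Case 2: upward misses with $M^t>c$.* Here $g_t\le M^t\le2x_{t-1}<2c$ by Fact 2. They also contribute at most $2c$.

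*Case 3: an upward miss with $M^t<c$.* There is at most one, and $a_t\le2x_0<2c$. If $v_t>c$, then $\xi_t=a_t$. If $v_t<c$, then by Lemma 3(b) no scouted load lies above $c$ and below $b_t$. Either all scouted loads are below $c$, and $b_t\le Hc$, or by Fact 2 one lies in $(c,3c]$, and $b_t\le3c\le Hc$. In all cases $\xi_t\le(H+1)c$.

This proves (2). Put $\tilde\tau_t^\sigma=\tau_t^\sigma+\xi_t$. We claim that
$$\tilde\tau_t^\sigma\ge S_t^\sigma-S_{t-1}^\sigma.\tag{3}$$
Both $\tau_t^+-\tau_t^-$ and the increment of $S^+-S^-$ equal $g_t-c$, so it suffices to treat $\sigma=+$. Recall that $w_t$ lies between $x_{t-1}$ and $g_t$. If $x_{t-1},x_t<c$, then $\tau_t^+\ge0$, which is the increment of $S^+$. If $x_{t-1},x_t>c$, then $\tau_t^+\ge g_t-c$, which is again the increment. At a crossing, the increment is at most $(g_t-c)_+\le\tilde\tau_t^+$. Now (2) and (3) give (a).

For (b), note that $S_0^\sigma=0$. Without crossings all $S_t^\sigma$ vanish and (a) applies. Otherwise let $s$ be the first crossing, let $\delta=|c-x_{s-1}|$, and let $S^\sigma$ be maximal at $t'\ge s$. Then
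$$\tilde\tau_s^\sigma\ge|g_s-c|=S_s^\sigma+(T+s-1)\delta .$$
Together with (3), this gives $\sum_{t\le t'}\tilde\tau_t^\sigma\ge S_{t'}^\sigma+T\delta$.

A later term can be negative only if $c$ lies between $w_t$ and $g_t$, with $g_t$ on the same side as $x_{s-1}$. As $x_{s-1}$ is visited, Lemma 3(a) then gives $|g_t-c|\le\delta$. So each of the at most $T$ later terms is at least $-\delta$, and (b) follows from (2). □

Let $\sigma(c)$ be the sign of $c-f_e^*$. Call $c$ *outer* if it lies outside the interval between $x_e^0$ and $f_e^*$. We measure the excursions beyond that interval by
$$Y=\sum_eY_e,\qquad Y_e=\int_{c\text{ outer}}\max_t\big(\sigma(c)(x_e^t-c)\big)_+\,\ell_e'(c)\,dc .$$

**Lemma 7.** $A\ge\frac32TD(x^T)-TD(x^0)+\frac T4Y-(H+5)V$.

*Proof.* Since $\rho(g^t)=\sum_eg_e^t\ell_e(f_e^*)-\bar\ell(f^*)$, the $t$-th summand of $A$ equals
$$\rho(g^t)+\sum_e\Big(\int_{f_e^*}^{w_e^t}(g_e^t-c)\ell_e'(c)\,dc+\int_{w_e^t}^{v_e^t}(b_e^t-c)\ell_e'(c)\,dc\Big).$$
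By linearity, $\sum_t\rho(g^t)=2T\rho(x^T)-T\rho(x^0)$. The bracket equals $\int_0^1\tau_t^{\sigma(c)}\ell_e'(c)\,dc$, and similarly $(T+t)\Psi_e(x_e^t)=\int_0^1S_t^{\sigma(c)}\ell_e'(c)\,dc$.

For outer $c$, add $3/4$ of Lemma 6(a) and $1/4$ of Lemma 6(b), noting that $S_0^{\sigma(c)}=0$. For the other $c$, use Lemma 6(a). Integration shows that the brackets of $e$ sum over $t$ to at least
$$\tfrac32T\Psi_e(x_e^T)-T\Psi_e(x_e^0)+\tfrac T4Y_e-(H+5)V_e .$$
Sum over $e$ and use $\rho(x^T)\ge0$. □

**Lemma 8.** *If $0<\gamma\le1/(12d)$, then*
$$V\le\frac2\gamma\big(D(x^0)+Y\big)+12d\gamma\big(\bar\ell(x^0)+\bar\ell(x^T)\big).$$

*Proof.* Fix $e$ and give each $c\in I_e$ an anchor $\alpha(c)$. It is $x_e^0$ if $c$ is not outer, $M_e$ if $c$ is above both $x_e^0$ and $f_e^*$, and $\min_tx_e^t$ if $c$ is below both. Then
$$\int_{I_e}|\alpha(c)-c|\,\ell_e'(c)\,dc=\Psi_e(x_e^0)+Y_e .$$
So the thresholds with $|\alpha(c)-c|\ge\gamma c$ contribute at most $(\Psi_e(x_e^0)+Y_e)/\gamma$ to $V_e$.

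The remaining thresholds with anchor $\alpha$ lie in $\big(\frac\alpha{1+\gamma},\frac\alpha{1-\gamma}\big)$. There $c\,\ell_e'(c)\le d\,\ell_e(c)\le d(1-\gamma)^{-d}\ell_e(\alpha)$, so they contribute at most $3d\gamma\,\alpha\,\ell_e(\alpha)$. Two of the three anchors are at most $x_e^0$. For the third, Fact 2 gives
$$M_e\ell_e(M_e)\le2x_e^T\ell_e(M_e)\le2x_e^T\ell_e(x_e^T)+2V_e .$$
Altogether,
$$V_e\le\frac{\Psi_e(x_e^0)+Y_e}\gamma+6d\gamma\big(x_e^0\ell_e(x_e^0)+x_e^T\ell_e(x_e^T)+V_e\big).$$
As $6d\gamma\le1/2$, we can solve for $V_e$ and sum over $e$. □

**Lemma 9.** *Let $K=H+6+6\log(1/\beta)$ and $\eta\in(0,1]$. If $T\ge480\,dK/\sqrt\eta$, then*
$$D(x^T)\le\tfrac34D(x^0)+\tfrac{\eta}{100}\Phi^* .$$

*Proof.* Lemmas 5 and 7 give
$$\tfrac32TD(x^T)+\tfrac T4Y\le(T+K)D(x^0)+KV+\tfrac2T\bar\ell(x^0).$$
Lemma 8 with $\gamma=40K/T$ gives
$$KV\le\tfrac T{20}\big(D(x^0)+Y\big)+\tfrac{480\,dK^2}T\big(\bar\ell(x^0)+\bar\ell(x^T)\big).$$
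The left side of the first inequality absorbs the term in $Y$. Divide by $T$ and use $K\le T/20$ and $\bar\ell\le2d\,\Phi$ to get
$$\tfrac32D(x^T)\le\tfrac{11}{10}D(x^0)+964\Big(\frac{dK}T\Big)^2\big(2\Phi^*+D(x^0)+D(x^T)\big).$$
The coefficient $964(dK/T)^2$ is at most $\eta/200$, and the claim follows. □

### 3.2 From Phases to Approximate Equilibria

**Theorem 10.** *For every $B\ge2$ there is a deterministic policy that, in every game of relative slope $d$, reaches $\Phi\le(1+\epsilon/10)\Phi^*+\Phi_{\rm init}/B$ within*
$$O\!\left(d\Big(\frac1{\sqrt\epsilon}+\log B\Big)\log\frac{NdB}\epsilon\right)$$
*rounds.*

*Proof.* Play the uniform flow and run $R=\lceil\log_{4/3}B\rceil$ phases, each starting where the previous one ended. By Fact 2, phase $j$ may use $\beta=2^{1-j}/N$. Give it the accuracy $\eta_j=\min\{1,\epsilon(6/5)^{R-j}\}$ and the least length allowed by Lemma 9. This length is $O\big(d\log(NdB/\epsilon)/\sqrt{\eta_j}\big)$, and $\sum_j\eta_j^{-1/2}=O(R+1/\sqrt\epsilon)$. The final gap is at most
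$$(3/4)^R\,\Phi_{\rm init}+\frac{\epsilon\,\Phi^*}{100}\sum_{k\ge0}(9/10)^k\le\frac{\Phi_{\rm init}}B+\frac{\epsilon\,\Phi^*}{10}.\qquad\square$$

The ratio $\Phi_{\rm init}/\Phi^*$ is unknown to the policy and may be exponential in $d$. Truncating the latencies removes both difficulties.

**Theorem 11.** *There is a deterministic policy that, in every game of relative slope $d$, stops at a flow with $\Phi\le(1+\epsilon)\Phi^*$ after*
$$O\!\left(\Big(\frac{d\Lambda}{\sqrt\epsilon}+d\Lambda^2\Big)\log\log\frac{4d\,\Phi_{\rm init}}{\Phi^*}\right)$$
*rounds.*

*Proof.* Put $\delta=\epsilon/(10(d+1))$ and $\theta=\delta\min_ir_i/N$. For $h>0$, the latencies $\min\{\ell_e,h\}$ have relative slope $d$, and their values can be computed from the observations. Their potential $\Phi_h$ is at most $\Phi$ and at most $mh$.

To *test* $h$, apply Theorem 10 to these latencies with $B=40(d+1)m/(\epsilon\theta)$. After $O(d\Lambda/\sqrt\epsilon+d\Lambda^2)$ rounds this yields a flow $f$ with
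$$\Phi_h(f)\le\Big(1+\frac\epsilon{10}\Big)\Phi^*+\frac{\epsilon\,\theta h}{40(d+1)}.\tag{4}$$
Accept $h$ if the truncated average latency of $f$ is below $\theta h$.

If $h$ is rejected, then $\Phi_h(f)\ge\theta h/(d+1)$ by Fact 1, and (4) implies
$$\theta h\le2(d+1)\Phi^*.\tag{5}$$

If $h$ is accepted, every resource with $f_e\ge\theta$ has $\ell_e(f_e)<h$. Empty all paths with $f_P<\theta$. What remains has true potential at most $\Phi_h(f)$, and each commodity has lost at most a $\delta$-fraction of its rate. Rescaling each commodity gives a feasible flow $f'$. By Fact 1,
$$\Phi(f')\le(1-\delta)^{-d-1}\Phi_h(f)\le\frac{\Phi_h(f)}{1-\epsilon/10}.\tag{6}$$
In particular, acceptance implies $\Phi^*\le2\theta h$.

Let $\bar\ell_{\rm init}$ be the observed average latency of the uniform flow, and put $h_j=2^{2-j}(d+1)\bar\ell_{\rm init}/\theta$. Then $h_0$ is accepted by (5), and $h_j$ is rejected once $2^j>8(d+1)^2\Phi_{\rm init}/\Phi^*$. Test $j=0,1,2,4,\dots$ until a rejection occurs. Then bisect, keeping one accepted and one rejected endpoint. After $O(\log\log(4d\,\Phi_{\rm init}/\Phi^*))$ tests we have an accepted $h$ for which $h/2$ is rejected.

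For this $h$, (5) gives $\theta h\le4(d+1)\Phi^*$. By (4) and (6), its flow $f'$ satisfies
$$\Phi(f')\le\frac{1+\epsilon/5}{1-\epsilon/10}\,\Phi^*\le(1+\epsilon)\Phi^* .$$
Play $f'$ and stop. □

## 4. LOWER BOUNDS

### 4.1 No Policy Escapes the Relative Slope

The strategies of our hard game are the arcs of a layered graph. Steep resources penalize violations of flow conservation in that graph. Flow must therefore follow a hidden route, of which a round reveals only a constant number of arcs.

**Theorem 12.** *Let $d/\sqrt\epsilon\ge1024$. For every randomized policy there is a symmetric game of relative slope $d$ on which, with probability at least $0.99$, no flow in the first $d/(2560\sqrt\epsilon)$ rounds has $\Phi\le(1+\epsilon)\Phi^*$. In this game $m$, $N$ and $\max_f\Phi(f)/\Phi^*$ are polynomial in $d/\epsilon$.*

*Proof.* Let $n\ge16$ be the largest power of two with $n\le d/(64\sqrt\epsilon)$. Put $W=n^9$ and $[n]=\{1,\dots,n\}$.

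*The game.* An *arc* of layer $j\in[n]$ is a word in $[n]^{10}$ labelled with $j$. Its *tail* consists of its first nine letters and its *head* of its last nine. In layer 1 we keep only the arcs with tail $1\cdots1$. Each arc is a strategy.

Let $\chi$ be a Hadamard matrix of order $W$, with rows $h\in[W]$ and columns indexed by $[n]^9$. There are $2Wn$ *shared* resources:

- For $1\le j<n$, $h\in[W]$ and $\sigma=\pm1$, the resource $(j,h,\sigma)$ is used by the arcs of layer $j$ with $\chi(h,\text{head})=\sigma$ and by the arcs of layer $j+1$ with $\chi(h,\text{tail})=-\sigma$.
- For $h\in[W]$, the resource $(0,h)$ is used by all arcs of layer 1, and $(n,h)$ by all arcs of layer $n$.

Every shared resource has latency $\frac{d+1}{2W}\min\{(nx)^d,2\}$.

Draw $s_1,\dots,s_n\in[n]$ independently and uniformly, and let $s_j=1$ for $j\le0$. The *hidden* arc of layer $j$ is $s_{j-9}\cdots s_j$, and all other arcs are *wrong*. Each arc also has a private resource, with latency $\epsilon$ if the arc is hidden and $\epsilon\max\{1,n^8x\}$ if it is wrong.

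All latencies have relative slope $d$. We have $m,N\le2n^{11}$ and $\Phi\le2(d+1)+n^8$. Call an arc *heavy* if it carries more than $n^{-8}$. Hidden and wrong arcs show the same private latency unless they are heavy.

*The potential.* Write the load of a shared resource as $(1+y_e)/n$. Every arc uses exactly $2W$ shared resources, so $\sum_ey_e=0$. Their total potential is the average over $e$ of
$$(d+1)\int_0^{1+y_e}\min\{u^d,2\}\,du\ \ge\ 1+(d+1)y_e+\omega(|y_e|),$$
where $\omega(y)=\frac d2\int_0^y\min\{d\cdot u,1\}\,du$. Here we used $(1+u)^d\ge1+d\cdot u$ and $1-(1-u)^d\ge\frac12\min\{d\cdot u,1\}$. Let $\zeta$ be the average of the $|y_e|$. Since $\omega$ is convex, the shared potential is at least
$$1+\omega(\zeta)\ge1+\tfrac14\min\{d^2\zeta^2,\,d\zeta\}.\tag{7}$$
Putting $1/n$ on each hidden arc makes all $y_e$ zero. Hence $1\le\Phi^*\le1+\epsilon$.

*In a good flow the last hidden arc is heavy.* Suppose that $\Phi(f)\le(1+\epsilon)\Phi^*\le1+3\epsilon$. Then $\zeta<1/(4n)$, since otherwise $d\zeta\ge16\sqrt\epsilon$ and (7) is at least $1+4\epsilon$. A wrong arc with flow $x$ has private potential at least $\epsilon n^8x^2/2$, so $x\le3n^{-4}$.

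Let $Z_j$ be the sum of $|y_e|$ over the shared resources with first index $j$. For $1\le j<n$, let $\Delta_j(v)$ be the flow of layer $j$ with head $v$ minus the flow of layer $j+1$ with tail $v$. By construction,
$$\sum_v\chi(h,v)\Delta_j(v)=\big(y_{(j,h,1)}-y_{(j,h,-1)}\big)/n .$$
Inverting $\chi$ gives $|\Delta_j(v)|\le Z_j/(nW)$ for every $v$. Similarly, layer 1 carries at least $1/n-Z_0/(nW)$.

Let $\varphi_j$ be the flow on the hidden arc of layer $j$. Fewer than $n$ wrong arcs share a tail with it, so
$$\varphi_1\ge\frac1n-\frac{Z_0}{nW}-\frac3{n^3},\qquad \varphi_{j+1}\ge\varphi_j-\frac{Z_j}{nW}-\frac3{n^3}.$$
As $\sum_jZ_j=2Wn\zeta$, we obtain
$$\varphi_n\ge\frac1n-2\zeta-\frac3{n^2}>\frac1{2n}-\frac3{n^2}>n^{-8}.$$

*Finding that arc is slow.* Fix the random bits of the policy. Consider a fictitious run in which, in round $t$, all arcs in layers $j\ge10t$ report their private latency as if they were wrong. All other reports are truthful.

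The flow of round $t$ in this run depends only on letters with index at most $10(t-1)$. The hidden arc of any layer $j\ge10t$ consists of ten later letters, so it is uniform and independent of that flow. At most $n^8$ arcs are heavy. Thus the probability that a hidden arc in such a layer is heavy in round $t$ is at most $n^8\cdot n^{-10}$.

With probability at least $1-1/(10n)$ this happens in none of the first $\lfloor n/10\rfloor$ rounds. In that event the true run agrees with the fictitious one during these rounds, and the last hidden arc is never heavy. Finally $\lfloor n/10\rfloor\ge n/20\ge d/(2560\sqrt\epsilon)$, and averaging yields a fixed choice of $s_1,\dots,s_n$. □

On these games Theorem 10 needs only $O\big((d/\sqrt\epsilon)\log(d/\epsilon)+d\log^2(d/\epsilon)\big)$ rounds.

### 4.2 Monotone Policies are Slower

Our policy may increase the potential. Some increase is unavoidable at this speed, as the two-link argument of [12, Theorem 13] shows when it is run with a smaller latency difference.

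**Theorem 13.** *Every deterministic monotone policy that starts from the uniform flow needs at least $d/(32\epsilon)$ rounds to reach $\Phi\le(1+\epsilon)\Phi^*$ on some instance with two parallel links.*

*Proof.* Let $\ell_1=1$ and $\ell_2=1+4\epsilon$. Then $\Phi=1+4\epsilon f_2$, so $f_1$ never decreases and must grow from $1/2$ to $3/4$. If its current value is $x$, the whole history is also consistent with $\ell_1(u)=\max\{1,(u/x)^d\}$. On that instance, raising $f_1$ by $\delta$ changes the potential by at least $d\delta^2/2-4\epsilon\delta$. Monotonicity forces $\delta\le8\epsilon/d$. □

## 5. OPEN PROBLEMS

Can $\tilde O(d/\sqrt\epsilon)$ rounds be achieved when each commodity sees only the latencies of its own paths? Can the policy be run in polynomial time on networks with exponentially many paths?

The games of Theorem 12 have long paths. Does the linear dependence on $d$ persist in symmetric games with paths of constant length?

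Is the bound of Theorem 13 optimal for monotone policies with memory in general games?
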